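# Subtree Voltage Stability of DistFlow: Pointwise Characterization, Optimal Testing, and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subtree voltage stability region, recently introduced by Dai, is the regularity hypothesis behind regional exactness certificates for the conic relaxation of DistFlow. Its definition requires a path from the flat solution along which exponentially many subtree Jacobians stay nonsingular. This paper asks whether membership can be decided, and whether it singles out one power flow solution. We first remove the path: the region is exactly the set on which one reduced voltage Jacobian is a $P$-matrix, and it is contractible. We then show that one backward sweep of convex polygons tests all subtrees at once. For $n$ branches with arbitrary resistance-to-reactance ratios and flow directions, the sweep takes $O(n\log n)$ operations, and a matching lower bound holds for algebraic computation trees. The sweep also gives an exact regularity test under uncertain voltage-dependent injections. Finally, the injections determine the subtree-stable solution for all impedances if and only if the tree has depth at most two. On every deeper tree, two such solutions can coexist at voltage magnitudes arbitrarily close to nominal.

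## 1 Introduction

Distributed energy resources (DERs) can reverse the flows in parts of a distribution feeder, which complicates the analysis of optimal power flow. For the DistFlow model [1], the conic relaxation is exact under conditions on the controls or on the paths of the network [2, 3]. Dai [4] recently combined the two kinds of conditions by applying them to different subtrees. This requires the power flow equations of each subtree to be regular with respect to its own slack bus.

For this purpose, [4] introduces the *subtree voltage stability region* $\mathcal R_{\rm svs}$. It consists of the operating points that can be reached from the flat solution while every connected subtree stays regular. The monotonicity results and the hybrid exactness theorem of [4] assume membership in this region. The definition leaves three matters unsettled:

- whether membership can be read from the operating point, without searching for a path;
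- whether it can be tested without enumerating the subtrees, of which there can be more than $2^{n-1}$; and
- whether two points of the region can have the same injections.

Earlier results give partial information. The current condition of [5, 6] is sufficient for membership [4, Prop. 3.5]. So is a continuation condition with limited reverse flows, derived from [7] in [4, Cor. 3.12]. Necessary conditions appear in [4, Lemmas 3.9 and 3.13]. For uniform resistance-to-reactance ratios, Dvijotham et al. [8] prove uniqueness of the stable solution using a voltage Jacobian with nonpositive off-diagonal entries. Nguyen and Turitsyn [9] find multiple solutions under reverse flow that are stable for particular load dynamics. None of these results decides membership in $\mathcal R_{\rm svs}$ or settles uniqueness within it.

This paper answers the three questions without sign conditions on the flows. Its contributions are as follows.

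1. We show that $\mathcal R_{\rm svs}$ is the set on which an explicit $n\times n$ matrix has positive principal minors. Equivalently, voltages rise with the local slack voltage on every subtree. Equivalently again, every set of tap changers can be stabilized (Theorem 3.4).
2. We decide membership in $O(n\log n)$ operations and prove that this order is optimal (Theorems 4.1 and 4.2). For general matrices, testing positivity of all principal minors is coNP-complete [10].
3. We determine the trees on which subtree stability guarantees uniqueness for all impedances. They are the trees of depth at most two (Theorems 5.1 and 5.2).

Chaining branch Jacobians along a feeder is classical [11]. Propagating a planar set of values through a tree is related to the tree-structured decomposition of robust control [12]. Our data structure adapts the affine composition trees of [13] to projective maps.

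Section 2 states the model. Section 3 gives the pointwise characterization, Section 4 its complexity, and Section 5 the uniqueness results. Section 6 concludes, and Appendix A contains two technical verifications.

## 2 Problem Formulation

### 2.1 Notations

We write $\mathbf j=\sqrt{-1}$ and identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Sums of sets are Minkowski sums, and $t^+=\max\{t,0\}$. Points and segments count as convex polygons.

The principal submatrix of $A$ on an index set $K$ is $A[K]$, with $\det A[\varnothing]=1$. A *$P$-matrix* is a real square matrix whose principal minors are all positive. By Jacobi's identity for complementary minors, the inverse of a $P$-matrix is a $P$-matrix.

### 2.2 Tree Graph and Blocks

The network is a tree with slack bus $0$ and further buses $\mathcal N=\{1,\dots,n\}$. Branch $j$ joins bus $j$ to its parent $\pi(j)<j$. The *depth* of the tree is the largest number of branches on a path starting at $0$.

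A connected subtree $\kappa$ with at least two buses has a *local slack bus*, the one nearest to $0$. Its other buses form the set $\mathcal N_\kappa$.

A set $K\subseteq\mathcal N$ is a *block with head $j$* if $j\in K$ and $\pi(k)\in K$ for all $k\in K\setminus\{j\}$. Every block equals $\mathcal N_\kappa$ for a subtree with local slack bus $\pi(j)$. Every subset of $\mathcal N$ splits into maximal blocks, namely the components of the subgraph it induces.

### 2.3 DistFlow Equations

Branch $j$ has impedance $\zeta_j\ne0$ with nonnegative real and imaginary parts, receiving-end power $S_j=P_j+\mathbf jQ_j$, and squared current $\ell_j$. Bus $j$ has squared voltage $u_j>0$ and injection $s_j=p_j+\mathbf jq_j$. With $u_0=u_s>0$ fixed, the equations for $j\in\mathcal N$ are

$$S_j=-s_j+\sum_{k:\pi(k)=j}(S_k+\zeta_k\ell_k),\tag{1a}$$

$$u_{\pi(j)}=u_j+2\langle\zeta_j,S_j\rangle+|\zeta_j|^2\ell_j,\tag{1b}$$

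$$u_j\ell_j=|S_j|^2.\tag{1c}$$

Let $\mathcal M$ be the set of solutions $z=(S,u,\ell,s)$, and put

$$b_j:=\bar\zeta_jS_j/u_j .$$

Equations (1b) and (1c) give $u_{\pi(j)}=|1+b_j|^2u_j$. Thus $b$ determines $u$, then $S$ and $\ell$, and finally $s$. The map $z\mapsto b$ is therefore a homeomorphism from $\mathcal M$ onto $(\mathbb C\setminus\{-1\})^n$. The flat solution $z^0$ has $b=0$. Multiplying $z$ and $u_s$ by a positive constant preserves both (1) and $b$.

### 2.4 Subtree Voltage Stability

The *compatible operating point* on a subtree $\kappa$ keeps $(S_j,u_j,\ell_j)$ for $j\in\mathcal N_\kappa$. The power sent into omitted branches is counted as fixed load [4, Def. 3.2]. Let $J_\kappa$ be the real Jacobian of the equations (1) on $\kappa$ with respect to $(S,u,\ell)$, at fixed injections and fixed local slack voltage. The subtree is *regular* if $\det J_\kappa\neq0$.

**Definition 2.1 (Subtree voltage stability region [4, Def. 3.3]).** The region $\mathcal R_{\rm svs}$ is the path component of $z^0$ in
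$$\{z\in\mathcal M:\ \det J_\kappa\ne0\text{ for every subtree }\kappa\}.$$

## 3 Pointwise Characterization

Section 3.1 identifies all subtree determinants with principal minors of one matrix. Section 3.2 encodes their signs in convex polygons, and Section 3.3 uses the polygons to construct the path required by Definition 2.1.

### 3.1 Branch Maps and the Voltage Jacobian

The map
$$F_j(u,S):=\Big(u+2\langle\zeta_j,S\rangle+|\zeta_j|^2\frac{|S|^2}{u},\ \ S+\zeta_j\frac{|S|^2}{u}\Big)$$
takes the receiving-end voltage and power of branch $j$ to their sending-end values. Let $T_j$ be its derivative at $(u_j,S_j)$, a real-linear map of $\mathbb R\times\mathbb C$. Differentiation gives $T_j(1,\sigma)=(D_j(\sigma),N_j(\sigma))$, where

$$D_j(\sigma)=1-|b_j|^2+2\langle1+b_j,\bar\zeta_j\sigma\rangle,\qquad N_j(\sigma)=\sigma+\frac{2\langle b_j,\bar\zeta_j\sigma\rangle-|b_j|^2}{\bar\zeta_j}.\tag{2}$$

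Both functions are affine in $\sigma\in\mathbb R^2$ and depend on $z$ only through $b_j$. Where $D_j\neq0$, set
$$\Phi_j:=N_j/D_j .$$
If the power drawn at bus $j$ has slope $\sigma$ with respect to $u_j$, then the sending-end power has slope $\Phi_j(\sigma)$ with respect to $u_{\pi(j)}$.

At fixed injections, (1a) and (1c) determine $S$ and $\ell$ from $u$, in the order $j=n,\dots,1$. Substitute them into the right side of (1b) minus its left side. The *voltage Jacobian* $\mathbf H$ is the derivative of this residual with respect to $u$. In the notation of [4], $\mathbf H=-\hat C^\top+\hat{\mathbf Z}\hat{\mathbf U}^{-1}\mathbf L$.

For $v\in\mathbb R^n$ and $v_0:=0$, the chain rule gives

$$w_j=\sum_{k:\pi(k)=j}w_k',\qquad (v_j',w_j')=T_j(v_j,w_j),\qquad[\mathbf Hv]_j=v_j'-v_{\pi(j)}.\tag{3}$$

Hence $\mathbf H_{j,\pi(j)}=-1$ when $\pi(j)\ne0$. If $k$ equals $j$ or descends from $j$, then $\mathbf H_{jk}$ depends only on the maps $T_i$ along the path from $j$ to $k$. All other entries vanish.

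For a block $K$ with head $j$, define *slopes* and *pivots* from the leaves upward by

$$\sigma_k^K:=\sum_{i\in K:\,\pi(i)=k}\Phi_i(\sigma_i^K),\qquad d_k^K:=D_k(\sigma_k^K),\qquad k\in K.\tag{4}$$

The recursion is defined as long as the pivots with $k\ne j$ are nonzero.

**Lemma 3.1 (Subtree determinants).** Let $z\in\mathcal M$.

(a) For every subtree $\kappa$, we have $\det J_\kappa=\pm\det\mathbf H[\mathcal N_\kappa]\prod_{j\in\mathcal N_\kappa}u_j$.

(b) For every $K\subseteq\mathcal N$, the minor $\det\mathbf H[K]$ is the product of the minors of the maximal blocks of $K$.

(c) Let $K$ be a block with head $j$ on which (4) is defined. Then
$$\det\mathbf H[K]=\prod_{k\in K}d_k^K.\tag{5}$$
If also $d_j^K\ne0$, then on the corresponding compatible subtree, at fixed injections,
$$\frac{\partial u_k}{\partial u_{\pi(j)}}=\prod_i\frac1{d_i^K},\qquad k\in K,\tag{6}$$
where $i$ runs over the path from $j$ to $k$, including both ends.

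*Proof.* (a) Order the equations (1a), (1c) and the variables $(S_j,\ell_j)$ by decreasing $j$. They form a triangular submatrix of $J_\kappa$ with determinant $\pm\prod u_j$. Its Schur complement is, up to sign, the voltage Jacobian of $\kappa$. Compatible restriction preserves each $T_i$, and $\kappa$ contains the path between any two of its buses. The voltage Jacobian of $\kappa$ is therefore $\mathbf H[\mathcal N_\kappa]$.

(b) Suppose $\mathbf H_{ik}\ne0$, with $i$ and $k$ in different maximal blocks. Then $k\neq\pi(i)$, so $k$ descends from $i$. The head of the block of $k$ must also descend from $i$, since otherwise that block would contain $i$. Ordering the blocks by their heads thus makes $\mathbf H[K]$ block triangular.

(c) Put $v_j=1$, $v_k=v_{\pi(k)}/d_k^K$ for $k\in K\setminus\{j\}$, and $v=0$ outside $K$. Induction from the leaves in (3) gives $w_k=v_k\sigma_k^K$ and $v_k'=v_kd_k^K$ on $K$. Writing $v_K$ for the restriction of $v$, we obtain
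$$\mathbf H[K]\,v_K=d_j^K\mathbf e_j .$$
Multiply by the adjugate of $\mathbf H[K]$ and take entry $j$. This gives $\det\mathbf H[K]=d_j^K\det\mathbf H[K\setminus\{j\}]$, and (5) follows from (b) by induction. The derivative in (6) solves $\mathbf H[K]x=\mathbf e_j$, so it equals $v_K/d_j^K$. ∎

### 3.2 Slope Polygons

A bus $j$ can head exponentially many blocks. Their pivots at $j$ are values of the single affine function $D_j$, so only the convex hull of their slopes matters.

**Definition 3.2 (Polygon sweep).** For $j=n,\dots,1$, form
$$\Sigma_j:=\sum_{k:\pi(k)=j}\Pi_k,\tag{7a}$$
with $\Sigma_j=\{0\}$ at a leaf. If $D_j$ is not positive throughout $\Sigma_j$, the sweep *fails*. Otherwise it *passes at $j$*, and we set
$$\Pi_j:=\operatorname{conv}\big(\{0\}\cup\Phi_j(\Sigma_j)\big).\tag{7b}$$
The sweep *passes* if it passes at every $j$.

**Lemma 3.3 (Exactness of the polygons).** Suppose the sweep passes at all $k>j$. Then every block $K$ with head $j$ has $d_k^K>0$ for $k\in K\setminus\{j\}$, and
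$$\Sigma_j=\operatorname{conv}\{\sigma_j^K:\ K\text{ is a block with head }j\}.$$

*Proof.* Suppose $D_k>0$ on a set $A$. For a convex combination of points $\sigma_i\in A$,
$$\Phi_k\Big(\sum_it_i\sigma_i\Big)=\sum_i\frac{t_iD_k(\sigma_i)}{\sum_lt_lD_k(\sigma_l)}\,\Phi_k(\sigma_i).$$
The weights on the right range over the whole simplex as $t$ does. Hence $\Phi_k(\operatorname{conv}A)=\operatorname{conv}\Phi_k(A)$.

Now use downward induction on $j$. For each child $k$ of $j$, all pivots of all blocks $K'$ with head $k$ are positive. By the identity above, $\Pi_k$ is the convex hull of $0$ and the points $\Phi_k(\sigma_k^{K'})$.

A block with head $j$ is obtained by choosing, independently for each child $k$, either nothing or a block $K'$ with head $k$. The choice contributes $0$ or $\Phi_k(\sigma_k^{K'})$ to $\sigma_j^K$. Since convex hulls commute with Minkowski sums, the claim follows. ∎

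### 3.3 Equivalent Stability Conditions

One of the equivalent conditions is dynamic. For a nonempty $K\subseteq\mathcal N$, place an ideal tap changer with squared ratio $\rho_j$ at the sending end of each branch $j\in K$. The left side of (1b) becomes $\rho_ju_{\pi(j)}$. Let the taps follow
$$\dot\rho_j=-\gamma_j(u_j-u_j^*),\qquad j\in K,$$
where $u^*$ is the voltage vector of $z$ and the injections are fixed. We call $K$ *stabilizable* if some gains $\gamma_j>0$ make the linearization at $\rho=\mathbf 1$ Hurwitz.

**Theorem 3.4 (Pointwise characterization).** For $z\in\mathcal M$, the following are equivalent.

(i) $z\in\mathcal R_{\rm svs}$.

(ii) $\mathbf H$ is a $P$-matrix.

(iii) The polygon sweep passes.

(iv) Every compatible subtree is regular, and all its voltages have positive derivatives with respect to its local slack voltage at fixed injections.

(v) The full network is regular, and every nonempty $K\subseteq\mathcal N$ is stabilizable.

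Moreover, $\mathcal R_{\rm svs}$ is contractible.

*Proof.* (i)⇒(ii). At $z^0$ all slopes vanish and all pivots equal $1$, so every block minor equals $1$. By Lemma 3.1(a), no block minor vanishes along the path from $z^0$ to $z$. All block minors are thus positive at $z$, and Lemma 3.1(b) gives (ii).

(iii)⇒(ii), (iv). By Lemma 3.3, all pivots of all blocks are positive. Lemma 3.1 then gives (ii) and the regularity of every subtree. A subtree decouples at its local slack bus into blocks, so (6) gives the signs in (iv).

(ii) or (iv)⇒(iii). Suppose the sweep has passed at all $k>j$, and let $K$ be a block with head $j$. Its pivots other than $d_j^K$ are positive by Lemma 3.3. Under (ii), equation (5) gives $d_j^K>0$. Under (iv), regularity gives $d_j^K\neq0$, and (6) with $k=j$ gives $d_j^K>0$. The affine function $D_j$ is thus positive at every $\sigma_j^K$, and hence on $\Sigma_j$.

(iii)⇒(i). We shrink $b_n,b_{n-1},\dots,b_1$ linearly to zero, one at a time. When $b_j$ is reached, $b_k=0$ for all $k>j$, so $\Sigma_j=\{0\}$. The test at $j$ reads $|b_j|<1$, and $\Pi_j$ is the segment from $0$ to
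$$\Phi_j(0)=-\frac{|b_j|^2}{1-|b_j|^2}\,\frac1{\bar\zeta_j}.\tag{8}$$
Replacing $b_j$ by $tb_j$, with $t\in[0,1]$, keeps $|tb_j|<1$ and shortens this segment. No other map $T_i$ changes. The operations (7) preserve inclusion, so all polygons shrink or stay the same, and the sweep continues to pass.

This gives a path in $\mathcal M$ from $z$ to $z^0$ on which (iii), and hence (iv), holds. Thus $z\in\mathcal R_{\rm svs}$. The path depends continuously on $z$, which proves contractibility.

(ii)⇔(v). Either condition makes $\mathbf H$ nonsingular. Linearization gives $\mathbf H\,\delta u=\operatorname{diag}(u_{\pi(j)})\,\delta\rho$, with $\delta\rho_j=0$ outside $K$. The state matrix is therefore
$$-\operatorname{diag}(\gamma_j)_{j\in K}\;(\mathbf H^{-1})[K]\;\operatorname{diag}(u_{\pi(j)})_{j\in K}.$$
If it is Hurwitz, then $\det(\mathbf H^{-1})[K]>0$. So (v) makes $\mathbf H^{-1}$, and hence $\mathbf H$, a $P$-matrix.

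For the converse we use the Fisher–Fuller theorem [14]. It states that if a real matrix $A$ has positive leading principal minors, then $GA$ has only positive real eigenvalues for some positive diagonal $G$. Under (ii), it applies to $A=(\mathbf H^{-1})[K]\operatorname{diag}(u_{\pi(j)})_{j\in K}$ for every $K$. ∎

The last equivalence is a standard argument in decentralized integral control [15], made applicable here by Lemma 3.1.

**Remark 3.5 (Monotonicity without sign conditions).** Under additional conditions on the flows, [4, Cors. 3.21 and 3.22] show that the voltage derivatives are at least $1$. By (iv), their positivity needs no such condition, and it characterizes the region.

## 4 Complexity of the Membership Test

The input consists of the tree, the impedances, and a point $z\in\mathcal M$. Arithmetic operations and comparisons have unit cost.

### 4.1 Upper Bound

Count a point as having no edges and a segment as having two. A Minkowski sum has at most as many edges as its summands together. The map $\Phi_j$ adds no edges, and adjoining the origin adds at most two. Hence $\Pi_j$ has at most $2n_j$ edges, where $n_j$ counts $j$ and its descendants.

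With ordered vertex lists, the sweep therefore takes $O(n^2)$ operations. Balanced trees improve this bound.

**Theorem 4.1 (Fast membership test).** Membership in $\mathcal R_{\rm svs}$ can be decided deterministically in $O(n\log n)$ operations.

By Theorem 3.4, it suffices to implement the sweep within this bound. Appendix A.1 does so.

### 4.2 Lower Bound

We use the following star. A branch $g$ has $\zeta_g=1$ and $b_g=-(1+\mathbf j)/2$. It feeds $m$ leaves. The $k$th leaf branch has impedance $1/(\alpha_k-\mathbf j)$, with $\alpha_k>0$, and $b=(1+\mathbf j)/2$.

Each leaf has pivot $1/2$ and, by (8), contributes the slope $-(\alpha_k+\mathbf j)$. If a block contains $g$ and the set $A$ of leaves, then (2) gives

$$T_g(1,\sigma_g)=\Big(\tfrac12-\sum_{k\in A}(\alpha_k-1),\ \ |A|-\tfrac12-\mathbf j|A|\Big).\tag{9}$$

**Theorem 4.2 (Optimality).** For each odd $n\geq3$, there is a tree with $n$ branches on which every algebraic computation tree deciding membership in $\mathcal R_{\rm svs}$ has depth $\Omega(n\log n)$.

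*Proof.* We use Ben-Or's theorem [16]: an algebraic computation tree deciding a subset of $\mathbb R^m$ with $N$ connected components has depth at least $c_1\log N-c_2m$, for absolute constants $c_1,c_2>0$.

Let $n=2m+1$. Take the path $0,1,\dots,m+1$, and let branch $g=m+1$ carry the star. For $\eta>0$ and $\xi\in[0,m]^m$, put
$$\gamma:=\frac1{2\eta+m(m+1)},\qquad\alpha_k:=1+\gamma\xi_k .$$
On the path branches $k=1,\dots,m$, set
$$b_k=0,\qquad \zeta_k=\gamma\big(k+(k-\tfrac12)\mathbf j\big).$$
The impedances and the point $z$ are computed from $\xi$ in $O(m)$ operations.

Blocks that avoid $g$ have minor $1$ or $1/2$. Any other block consists of $g$, a set $A$ of leaves, and the $i$ path branches directly above $g$, where $0\le i\le m$.

On a path branch, $T_k(v,w)=(v+2\langle\zeta_k,w\rangle,w)$. Applied to (9), it adds $\gamma(|A|-k)$ to the first coordinate and leaves the second unchanged. As long as the preceding pivots are nonzero, the product of the pivots from $g$ to the head is therefore
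$$\gamma\Big(\eta+\sum_{k=1}^{m-i}k-\sum_{k\in A}(\xi_k-i)\Big).$$
Minimizing over $A$ and using Theorem 3.4, we find that $z\in\mathcal R_{\rm svs}$ exactly when

$$\sum_{k=1}^m(\xi_k-i)^+<\sum_{k=1}^m(k-i)^++\eta,\qquad i=0,\dots,m.\tag{10}$$

Let $W_\eta$ be the set of $\xi\in[0,m]^m$ that satisfy (10) and $\sum_k\xi_k^2\ge\sum_kk^2$. It contains every permutation of $(1,\dots,m)$. A membership test for $\mathcal R_{\rm svs}$ decides $W_\eta$ with $O(m)$ extra operations.

Define $W_0$ in the same way, with $\eta=0$ and weak inequalities in (10). On $[0,m]$ we have
$$t^2\le\psi(t):=t+2\sum_{i=1}^m(t-i)^+,$$
with equality exactly at the integers. For $\xi\in W_0$,
$$\sum_kk^2\le\sum_k\xi_k^2\le\sum_k\psi(\xi_k)\le\sum_k\psi(k)=\sum_kk^2 .$$
So every $\xi_k$ is an integer, and all $m+1$ inequalities are tight. Subtracting consecutive equalities shows that exactly $m-i$ entries exceed $i$. Thus $W_0$ consists of the $m!$ permutations.

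By compactness, for small $\eta$ the set $W_\eta$ lies in disjoint open balls around these permutations. It then has at least $m!$ components, and Ben-Or's theorem applies. ∎

**Remark 4.3 (Exponentially many subtrees are essential).** Attach the star directly to the slack bus and fix a nonempty set $A_0$ of leaves. Take $\alpha_k=1+1/(2|A_0|)$ on $A_0$ and $\alpha_k=1/2$ elsewhere. By (9), the block $\{g\}\cup A_0$ is singular and every other block minor is positive. A fixed list of subtrees whose determinant signs decide membership for all impedances must therefore contain these $2^{n-1}-1$ subtrees.

### 4.3 Voltage-Dependent Injections

Shunts, ZIP loads, and inverter droop curves make the net load $-s_j$ a function of $u_j$. Its derivative $\omega_j\in\mathbb C$ is often known only within bounds. Let $\Omega_j$ be a convex polygon of possible values, containing $0$. Let $M$ be the total number of vertices of $\Omega_1,\dots,\Omega_n$, so that $M\ge n$.

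**Corollary 4.4 (Exact robust regularity).** Let $z\in\mathcal R_{\rm svs}$. All compatible subtrees remain regular for every $\omega\in\prod_j\Omega_j$ if and only if the sweep passes with (7a) replaced by
$$\Sigma_j=\Omega_j+\sum_{k:\pi(k)=j}\Pi_k .$$
This can be decided in $O(M\log M)$ operations.

*Proof.* The voltage dependence adds $\omega_jv_j$ to $w_j$ in (3), and $\omega_k$ to $\sigma_k^K$ in (4). The proof of Lemma 3.1 is unchanged. Lemma 3.3 holds with the hull taken over all pairs $(K,\omega)$, because the $\omega_j$ vary independently.

The modified sweep thus passes exactly when all block minors are positive for all $\omega$. These minors are positive at $\omega=0$, and $\prod_j\Omega_j$ is connected. Positivity is therefore equivalent to nonvanishing. For the operation count, run the implementation in Appendix A.1 with each $\Omega_j$ weighted by its number of vertices. ∎

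## 5 Uniqueness in Different Networks

Under the additional sign conditions of [4], a subtree-stable point is the unique minimizer of a weighted loss at its injections [4, Thm. 4.8]. We now determine when subtree stability alone identifies the solution.

### 5.1 Trees of Depth at Most Two

**Theorem 5.1 (Uniqueness).** If the tree has depth at most two, then two points of $\mathcal R_{\rm svs}$ with the same injections coincide.

*Proof.* The feeders leaving bus $0$ decouple. We may therefore assume that bus $1$ is the only child of $0$ and that all other buses are leaves attached to $1$. Let $z,z'$ be the two points, with $u_1\le u_1'$. Write $\Delta$ for primed minus unprimed values.

At a leaf $k\ne1$, we have $S_k=S_k'=-s_k$. Put $a_k:=|\zeta_kS_k|$. The sweep at $k$ gives $u_k,u_k'>a_k$, and (1b) gives
$$\Delta u_1=\Big(1-\frac{a_k^2}{u_ku_k'}\Big)\Delta u_k .$$
If $\Delta u_1=0$, all voltages agree, and hence $z=z'$. Otherwise $u_k'>u_k$, and
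$$\frac{\zeta_k\Delta\ell_k}{\Delta u_1}=-\frac{\zeta_k|S_k|^2}{u_ku_k'-a_k^2}.$$
This lies between $0$ and $\Phi_k(0)=-\zeta_k|S_k|^2/(u_k^2-a_k^2)$, so it belongs to the segment $\Pi_k$ of $z$. Summing over the leaves shows that $\sigma:=\Delta S_1/\Delta u_1$ belongs to $\Sigma_1$.

The first component of $F_1$ is convex on $u>0$. Its tangent inequality at $z$ gives
$$0=\Delta u_0\ge D_1(\sigma)\,\Delta u_1>0,$$
a contradiction. ∎

### 5.2 Deeper Trees

**Theorem 5.2 (Nonuniqueness near nominal voltage).** Let the tree have depth at least three, and let $\varepsilon>0$. There are impedances and two distinct points of $\mathcal R_{\rm svs}$ with the same injections, both satisfying $|u_j/u_s-1|<\varepsilon$ at every bus. This persists under small changes of the impedances and injections.

*Proof.* Choose a path of three branches from the slack bus, and label its buses $0,1,2,3$. Give every other bus zero injection and every other branch $b_j=0$. Those branches have no voltage drop, pass the sweep, and have $\Pi_j=\{0\}$. It thus suffices to treat the path.

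*Step 1: a base point.* Let $\tau:=2/\sqrt{131}<1/5$ and
$$\zeta_1=\frac{\mathbf j}2,\qquad\zeta_2=1,\qquad\zeta_3=\frac{1-5\tau}{13\tau}(2+3\mathbf j).$$
Take slack voltage $1$ and
$$b_1=\frac{-2+4\mathbf j}5,\qquad b_2=0,\qquad b_3=e^{\mathbf j\theta}-1,$$
where $\theta$ is chosen so that $|b_3|^2=1-5\tau$. Since $|1+b_j|=1$, all voltages equal $1$. Also $S_1=-(8+4\mathbf j)/5$.

Hold the injections of this point fixed and put $u_3=1/(1+y)$. Evaluating (1) from the leaf upward gives $u_2$, $u_1$, and a slack voltage $U(y)$ as rational functions of $y$. Appendix A.2 shows that

$$u_1=1-\tau y+O(y^2),\qquad P_1=-\tfrac85+2\tau y+O(y^2),\tag{11a}$$

$$U(y)=1-\Big(\frac15-\frac{79}{131}\tau\Big)y^3+O(y^4).\tag{11b}$$

The number in parentheses is positive.

*Step 2: the block minors.* Along this curve, the pivots of the block $\{1,2,3\}$ are the derivatives $du_{\pi(j)}/du_j$. By (5) and (11a), the proper blocks have the following minors at the base point.

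| Block | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|
| Minor | $1/5$ | $1$ | $5\tau$ | $1/5$ | $\tau$ |

They remain positive nearby. The remaining block minor is
$$\det\mathbf H=\frac{du_0}{du_3}=-(1+y)^2\,\frac{du_0}{dy}.$$
By Theorem 3.4, a point near the base point is subtree stable, for its own slack voltage, exactly when $du_0/dy<0$ at its own injections.

*Step 3: a perturbation.* Lower $p_1$ by $\mu>0$. This raises $P_1$ by $\mu$ and leaves $u_1,u_2,u_3,Q_1$ unchanged as functions of $y$. In terms of the unperturbed functions, the slack voltage becomes
$$U_\mu(y)=U(y)+\frac{2\mu P_1(y)+\mu^2}{4u_1(y)}.$$
Equations (11) give
$$U_\mu'(0)=\frac{\tau\mu}5+\frac{\tau\mu^2}4>0 .$$

By (11b), we can fix an arbitrarily small $\delta>0$ with $U(-\delta)>1>U(\delta)$. For small $\mu$, we then have $U_\mu(-\delta)>U_\mu(0)>U_\mu(\delta)$. Since $U_\mu'(0)>0$, there are $-\delta<y_-<0<y_+<\delta$ with
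$$U_\mu(y_-)<U_\mu(0)<U_\mu(y_+).$$

The nonconstant rational function $U_\mu$ has finitely many critical values. Choose a noncritical value $c$ sufficiently close to $U_\mu(0)$. Then $U_\mu$ crosses $c$ with negative derivative in each of the intervals $(-\delta,y_-)$ and $(y_+,\delta)$.

By Step 2, these crossings are two distinct subtree-stable points with the same injections and slack voltage $c$. Multiply both by $u_s/c$. The voltage bounds hold when $\delta$ and $\mu$ are small and $c$ is close to $U_\mu(0)$.

Finally, both points are regular, and the $P$-matrix property is open. The implicit function theorem gives the persistence statement. ∎

**Corollary 5.3 (Exponentially many solutions).** For every $m\geq1$, some network with $3m$ branches has at least $2^m$ points of $\mathcal R_{\rm svs}$ with the same injections.

*Proof.* Attach $m$ copies of the path to the slack bus, and choose one of the two solutions on each copy. ∎

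**Remark 5.4 (Scope of the example).** The two solutions lie close to the boundary of $\mathcal R_{\rm svs}$. The first branch carries a heavy reverse flow, with an angle difference of about $53^\circ$. The example shows that limits on voltage magnitudes cannot restore uniqueness. It does not address limits on angles or currents.

## 6 Conclusion

The subtree voltage stability region has an exact pointwise description. By Theorem 3.4, it is the contractible set on which the voltage Jacobian is a $P$-matrix. Theorems 4.1 and 4.2 show that testing membership has arithmetic complexity $\Theta(n\log n)$. The regularity hypothesis of the hybrid certificate [4, Thm. 5.3] can therefore always be confirmed or refuted at a given KKT point. Theorems 5.1 and 5.2 show that this hypothesis identifies the power flow solution for all impedances only on trees of depth at most two.

Three questions remain open. The first is whether membership can be certified efficiently over a whole box of injections. The second is whether a comparable test exists for unbalanced networks, where slopes no longer lie in a plane. The third is which angle limits restore uniqueness on deeper trees.

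## Appendix A Proofs

### A.1 Proof of Theorem 4.1

*Representation.* Store the counterclockwise edges of a polygon in an AVL tree, ordered by direction in $[0,2\pi)$. Directions are compared by signs of coordinates and cross products. A one-point polygon is stored as that point.

Each node holds the endpoints of its edge and the endpoints of the chain formed by its subtree. It also holds a pending projective map, a $3\times3$ matrix still to be applied to its descendants. When the node is visited, this map is passed to its children in constant time, adapting the idea of [13].

A translation, or the map $\Phi_j$ with matrix $T_j$, can thus be applied to a whole chain in constant time. Search, split, and join keep their usual costs. In the next three operations, points and segments are handled directly in constant time.

*Testing $D_j>0$.* A vertex minimizing an affine function is found by one search over the edge directions. This costs $O(\log n)$.

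*Applying $\Phi_j$.* Write $b_j=\beta_1+\mathbf j\beta_2$. In the coordinates $(v,\operatorname{Re}\bar\zeta_jw,\operatorname{Im}\bar\zeta_jw)$, the map $T_j$ has matrix
$$\begin{pmatrix}1-|b_j|^2&2+2\beta_1&2\beta_2\\-|b_j|^2&1+2\beta_1&2\beta_2\\0&0&1\end{pmatrix},$$
with determinant $|1+b_j|^2>0$. On the set $D_j>0$, the projective map $\Phi_j$ is therefore injective and has Jacobian determinant $\det T_j/D_j^3>0$.

It thus takes a counterclockwise convex boundary to a counterclockwise convex boundary, whose directions are sorted up to a cyclic shift. One binary search, one split, and one join restore the order in $O(\log n)$ operations.

*Adjoining the origin.* Binary search decides whether the origin is outside the polygon and, if so, finds the two tangents, as in [17]. A constant number of splits and joins replaces the visible chain by at most two edges. The cost is $O(\log n)$.

*Minkowski sums.* The edge sequence of a sum is the merge of the two sequences by direction, with edges of equal direction added together. We use the union algorithm for AVL trees in [18]. It splits one tree at the root key of the other, recurses on both sides, and joins the results. For sizes $1\le a\le c$, it costs $O(a\log(1+c/a))$ [18, Thm. 4].

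Before each such join, translate the middle edge and the right chain so that each starts where the preceding piece ends. This adds constant work and changes no direction. At the end, translate the whole chain to start at the sum of the two original starting vertices. If one summand is a point, a single translation suffices.

*Total cost.* Form the sums (7a) two polygons at a time. Give each polygon a weight equal to twice the number of branches it accounts for. The weight bounds its number of edges.

We have $a\log(1+c/a)\le\log\binom{a+c}a$, and the binomial coefficient is nondecreasing in $a$ and $c$. Adding polygons of weights $A$ and $B$ therefore costs
$$O\Big(1+\log\frac{(A+B)!}{A!\,B!}\Big).$$
This logarithm is the increase in $\sum\log(\text{weight}!)$, summed over the current polygons. The sum never decreases and never exceeds $\log((2n)!)$. All Minkowski sums together thus cost $O(n\log n)$. The other three operations occur at most once per branch, which completes the proof. ∎

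### A.2 Proof of (11)

The leaf power $S_3$ is fixed. Its value at the base point gives
$$|\zeta_3S_3|^2=1-5\tau,\qquad \zeta_3|S_3|^2=(2+3\mathbf j)\tau .$$
Since $\ell_3=|S_3|^2(1+y)$, equations (1) yield
$$S_2=(2+3\mathbf j)\tau y,$$
$$u_2=\frac1{1+y}+(1-5\tau)y=1-5\tau y+y^2-y^3+O(y^4),$$
$$\ell_2=\frac{13\tau^2y^2}{u_2}=13\tau^2y^2+65\tau^3y^3+O(y^4).$$
As $\zeta_2=1$, the changes of $u_1$ and $S_1$ from the base point are
$$\Delta u=-\tau y+y^2-y^3+\ell_2+O(y^4),\qquad\Delta S=(2+3\mathbf j)\tau y+\ell_2 .$$
This proves (11a).

Keep $b_1=(-2+4\mathbf j)/5$ at its base value, and put $E:=\bar\zeta_1\Delta S-b_1\Delta u$. Then $u_1+\bar\zeta_1S_1=(1+b_1)u_1+E$. Using $|1+b_1|=1$ and $\langle1+b_1,b_1\rangle=2/5$, we obtain
$$U=\frac{|u_1+\bar\zeta_1S_1|^2}{u_1}=1+\frac{\Delta u-4\operatorname{Re}\Delta S+3\operatorname{Im}\Delta S}5+\frac{|E|^2}{u_1}.$$

The middle term equals $(y^2-y^3-3\ell_2)/5+O(y^4)$. For the last term,
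$$E=\frac{11-2\mathbf j}{10}\tau y+\Big(\frac{2-4\mathbf j}5(1+13\tau^2)-\frac{13\mathbf j}2\tau^2\Big)y^2+O(y^3).$$
Since $1/u_1=1+\tau y+O(y^2)$, this gives
$$\frac{|E|^2}{u_1}=\frac54\tau^2y^2+\Big(\frac65\tau+\frac{389}{20}\tau^3\Big)y^3+O(y^4).$$
Adding the terms,
$$U=1+\Big(\frac15-\frac{131}{20}\tau^2\Big)y^2+\Big(-\frac15+\frac65\tau-\frac{391}{20}\tau^3\Big)y^3+O(y^4).$$
Substituting $\tau^2=4/131$ removes the quadratic term and gives (11b). ∎
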